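\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\title{\bf Real-Time Continuum Swarm Tracking Control:\\ The Value of Preview in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuum swarm in $\R^n$ with an absolutely continuous initial density tracks a demand distribution. It pays the squared Wasserstein distance to the demand plus $\alpha$ times its squared speed. Emerick and Bamieh found the optimal feedback for a static demand. We extend their result to arbitrary time-varying demands with square-integrable Wasserstein distance from the initial swarm, revealed only $H\ge0$ time units ahead. Performance is measured by the worst-case ratio to the optimal cost in hindsight. With no preview, their feedback has unbounded ratio when $n\ge2$, but the same feedback aimed at a randomly sampled copy of the demand has expected ratio at most $15$ in every dimension. With $h=H/\sqrt\alpha$, the best ratio valid for all horizons is exactly $1+e^{-2h}$ when $n=1$, and is $1+1/h+O(h^{-2}\log h)$ as $h\to\infty$ for every $n\ge2$. The last upper bound comes from a minimax existence argument. All three guarantees are met by controllers that remain exactly optimal for static demands.
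\end{abstract}

\section{Introduction}

A large robotic swarm that provides coverage, supplies or communication must follow a demand that moves, and the motion is rarely known far in advance. When the swarm and the demand are both modeled as distributions, this is a real-time tracking problem in the Wasserstein space of optimal transport.

Emerick and Bamieh \cite{EB} study an optimal control model for this task that balances a Wasserstein assignment cost against a motion cost. Their main theorem solves the model for an absolutely continuous swarm and a static demand: the optimal velocity is a scalar gain times the optimal transport displacement toward the demand. They suggest reusing this feedback for demands that change unpredictably. Earlier work on how well this can be done comes from two directions, distribution tracking and competitive analysis.

On the tracking side, Emerick, Patterson and Bamieh \cite{EPB} solve the model in one dimension when the whole demand trajectory is known. Terpin, Lanzetti and D\"orfler \cite{TLD} reduce discrete-time problems with known references to multi-marginal transport. The closest work to ours is that of Emerick, Jonas and Bamieh \cite{EJB}, who build a model-predictive scheme from the static feedback, test it in simulation, and leave its performance analysis open. Other recent designs for moving target densities include \cite{LM,LDS}. We know of no earlier bound that compares a real-time controller for this model with the optimum in hindsight.

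On the competitive side, such comparisons are well developed in vector spaces. Goel and Hassibi \cite{GH} construct ratio-optimal linear-quadratic (LQ) controllers. For smooth strongly convex costs, the loss decays exponentially in the preview length \cite{LQL}. Averaging fixed-horizon plans over their starting phase gives ratio $1+O(1/w)$ with $w$ steps of preview \cite{LLWA}, and Lin, Goel and Wierman \cite{LGW} obtain this order for a class of nonconvex costs. Their constant depends on the ratio of per-step movement cost to per-step tracking cost, which diverges in continuous time.

In this paper we determine how much preview is worth in Wasserstein space. The answer differs sharply between the line, where that space is flat, and all higher dimensions, where it is curved. For absolutely continuous initial swarms, our contributions are:
\begin{itemize}
\item A causal version of the feedback of \cite{EB} that is optimal for static demands and within a factor $15$ of optimal for all demands, together with an example showing that the unmodified feedback has no such guarantee when $n\ge2$.
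\item Upper and lower bounds on the best ratio for $n\ge2$ that match for long previews, including the constant in the leading correction.
\item The exact ratio for $n=1$, by a short adaptation of LQ arguments.
\end{itemize}
The next section states the results. The later sections set up the tools and treat the three cases in turn.

\section{Problem Formulation and Main Result}

Let $\bbW_2$ be the set of probability measures on $\R^n$ with finite second moment, equipped with the $2$-Wasserstein distance $\W_2$. Fix a weight $\alpha>0$, a finite horizon $T$, and an absolutely continuous initial \emph{resource} $R_0\in\bbW_2$. A \emph{demand} is any Borel curve $D:[0,T]\to\bbW_2$ with $\int_0^T\W_2^2(R_0,D_t)\,dt<\infty$. It need not be continuous in time or have densities. Unlike \cite{EB}, we do not assume compact supports, although all of our lower bounds use compactly supported data.

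\begin{problem}[Swarm Tracking \cite{EB}]\label{prob}
Given $R_0$ and $D$, solve
\[
\inf_V\int_0^T\W_2^2(R_t,D_t)+\alpha\|V_t\|_{L^2(R_t)}^2\,dt
\quad\text{s.t.}\quad \partial_tR_t=-\nabla\cdot(V_tR_t).
\]
\end{problem}

The transport equation is understood in the weak sense. By \cite[Theorem 8.3.1]{AGS}, its finite-energy solutions are the absolutely continuous curves in $\bbW_2$ with square-integrable speed $|R_t'|$. Each such curve has an essentially unique velocity field of least norm, and that norm is $|R_t'|$. We call such a curve starting at $R_0$ a \emph{trajectory}, and write
\[
J(R;D)=\int_0^T\W_2^2(R_t,D_t)+\alpha|R_t'|^2\,dt,\qquad \cJ(D)=\inf_RJ(R;D).
\]

Set
\[
f(t)=\sqrt\alpha\tanh\frac{T-t}{\sqrt\alpha},\qquad
g(t)=\frac{\cosh((T-t)/\sqrt\alpha)}{\cosh(T/\sqrt\alpha)}.
\]
The \emph{transport feedback aimed at} $Z_t\in\bbW_2$ is
\begin{equation}\label{fb}
V_t=-f(t)\,(\Id-\bar M_t)/\alpha,
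\end{equation}
where $\Id$ is the identity and $\bar M_t$ is the optimal transport map from $R_t$ to $Z_t$. The main theorem of \cite{EB} says that \eqref{fb} with $Z_t=D$ is optimal when $D$ is constant. The swarm then covers the fraction $1-g(t)$ of the geodesic from $R_0$ to $D$ by time $t$, at total cost $f(0)\W_2^2(R_0,D)$.\footnote{The formulas printed in \cite{EB} omit the denominator of $g$ and have an extra factor $1/2$ in the cost. The versions used here are verified in Section \ref{sec:corr}.}

\subsection{Main Result}

We need three definitions.

\begin{defn}[Controller with Preview]
For given $R_0$ and $T$, a \emph{controller with preview} $H\ge0$ assigns a trajectory $R^D$ to each demand $D$, subject to one rule: if two demands agree on $[0,\min(t+H,T)]$, then their trajectories agree on $[0,t]$. It is \emph{causal} if $H=0$.
\end{defn}

\begin{defn}[Competitive Ratio]
A controller \emph{has ratio} $\rho$ if $J(R^D;D)\le\rho\,\cJ(D)$ for every demand $D$. With $h=H/\sqrt\alpha$, let $\rho_n(h)$ be the infimum of those $\rho$ such that, for every $T$ and every absolutely continuous $R_0\in\bbW_2$, some controller with preview $H$ has ratio $\rho$.
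\end{defn}

Measuring time in units of $\sqrt\alpha$ multiplies all costs by the same factor, so this number depends only on $n$ and $h$.

\begin{defn}[Sampled Demand]\label{def:Z}
Draw sampling times from a Poisson process of rate $1/\sqrt\alpha$. Let $Z_t=D_\tau$, where $\tau$ is the last sampling time in $(0,t]$. If there is none yet, let $Z_t=D_0$ when $D$ is constant on $[0,t]$, and let $Z_t=R_0$ otherwise.
\end{defn}

\begin{thm}\label{main}
The following hold for absolutely continuous $R_0\in\bbW_2$.
\begin{enumerate}
\item[(i)] For every $n$, $T$ and demand $D$, the feedback \eqref{fb} aimed at the sampled demand satisfies
\[
\E\,J(R;D)\le15\,\cJ(D).
\]
Its average over the sampling times is a deterministic causal controller with ratio $15$.
\item[(ii)] In one dimension, $\rho_1(h)=1+e^{-2h}$ for every $h\ge0$.
\item[(iii)] For every $n\ge2$,
\begin{align}
\rho_n(h)&\le1+\frac{\coth\ell}{h-\ell}&&\text{if }0<\ell\le h/3,\label{upper}\\
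\rho_n(h)&\ge1+\frac{2\tanh(\ell/2)-1}{h+\ell+1}&&\text{if }\ell>0,\ h\ge0.\label{lower}
\end{align}
In particular, uniformly in $n\ge2$,
\begin{equation}\label{asym}
\rho_n(h)=1+\frac1h+O\Big(\frac{\log h}{h^2}\Big)\qquad\text{as }h\to\infty.
\end{equation}
\item[(iv)] The ratios in (i), (ii) and \eqref{asym} are achieved by controllers that coincide with the optimal feedback \eqref{fb} whenever $D$ is constant.
\end{enumerate}
\end{thm}

Thus the static optimum can be kept while adding a guarantee for every other demand. To come within a factor $1+\eps$ of the optimum as $\eps\to0$, the necessary and sufficient preview is $\frac12\sqrt\alpha\log(1/\eps)$ on the line. In the plane and above it is $(1+o(1))\sqrt\alpha/\eps$.

The sampling in (i) discards information, but it cannot simply be removed.

\begin{prop}\label{bad}
Let $n\ge2$ and $T\ge4\sqrt\alpha$. There are compactly supported data, with $R_0$ absolutely continuous, for which \eqref{fb} aimed at $Z_t=D_t$ gives $J(R;D)/\cJ(D)\ge T/(10\sqrt\alpha)$.
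\end{prop}

From now on $\alpha=1$, so that $H=h$, $\dot f=f^2-1$, $\dot g=-fg$, $0\le f\le1$ and $e^{-t}\le g(t)\le1$.

\section{The Geometric Picture}

As in \cite{EB}, we describe the swarm both by its distribution and by the paths of its particles. The first description gives convexity and compactness. The second gives access to the LQ identities in the Appendix.

\subsection{The Eulerian Setting}

We give trajectories the topology of uniform convergence in the $1$-Wasserstein distance $\W_1$.

\begin{lem}\label{compact}
For each demand $D$, the sublevel sets of $J(\cdot\,;D)$ are compact, so $\cJ(D)$ is attained. If $R$ is a random trajectory of finite expected cost, the mixture $\bar R_t=\E R_t$ satisfies $J(\bar R;D)\le\E J(R;D)$.
\end{lem}

\begin{proof}
The energy $\int|R_t'|^2dt$ is the supremum over partitions of $\sum_i\W_2^2(R_{t_i},R_{t_{i+1}})/(t_{i+1}-t_i)$, and this supremum is finite exactly for absolutely continuous curves with square-integrable speed. The function $\W_2^2$ is jointly convex under mixtures and lower semicontinuous for $\W_1$. Hence $J$ has both properties. On a sublevel set, the curves are uniformly $\frac12$-H\"older and have uniformly bounded second moments. Measures with bounded second moments form a $\W_1$-compact set, so the Arzel\`a--Ascoli theorem applies.
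\end{proof}

\subsection{The Lagrangian Setting}

For a path $x$ and a target signal $y$ in $\R^n$, write
\[
I(x,y)=\int_0^T|x_t-y_t|^2+|\dot x_t|^2\,dt,
\]
and let $\cC(x_0,y)$ be its minimum over paths starting at $x_0$. A \emph{plan} for $D$ is a random $H^1$ path $X$ with $X_0\sim R_0$, together with a jointly measurable process $Y$ such that $Y_t\sim D_t$ for almost every $t$. One may think of $X$ as a randomly chosen agent and of $Y_t$ as the point it serves.

\subsection{Correspondence Between Settings}\label{sec:corr}

Every coupling bounds $\W_2$ from above. So for any plan of finite expected cost, the laws $R_t$ of $X_t$ form a trajectory with
\begin{equation}\label{project}
J(R;D)\le\E\,I(X,Y).
\end{equation}
Conversely, by the superposition principle \cite[Theorems 8.2.1, 8.3.1]{AGS}, every trajectory $R$ has a \emph{lift}: a random path $X$ with $X_t\sim R_t$ for all $t$ and $\E\int|\dot X_t|^2dt=\int|R_t'|^2dt$. The next lemma is a continuous-time form of the reduction in \cite{TLD}.

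\begin{lem}\label{plan}
Every demand has an \emph{optimal plan}, meaning a plan with $\E\,I(X,Y)=\cJ(D)$. Almost surely, its path $X$ minimizes $I(\cdot,Y)$ among paths starting at $X_0$. In particular, $\cJ(D)=\E\,\cC(X_0,Y)$.
\end{lem}

\begin{proof}
Let $X$ lift a minimizing trajectory $R$. Optimal couplings $K_t$ of $R_t$ and $D_t$ can be chosen measurably in $t$ \cite[Corollary 5.22]{V}. Disintegrate $dt\,K_t(dx,dy)$ with respect to $(t,x)$, and realize the resulting kernel as $\Psi(t,x,U)$, with $\Psi$ Borel and $U$ uniform on $[0,1]$ and independent of $X$. Set $Y_t=\Psi(t,X_t,U)$. Then $(X_t,Y_t)\sim K_t$ for almost every $t$, so $\E I(X,Y)=\cJ(D)$. By \eqref{project}, replacing $X$ with the minimizer of $I(\cdot,Y)$ cannot lower the expected cost. That minimizer is unique by Proposition \ref{lq}, so it equals $X$ almost surely.
\end{proof}

We also recall how \eqref{fb} acts when its target is a fixed $Z$ from time $\tau$ onward. If $R_\tau$ is absolutely continuous and $M$ is its optimal map to $Z$, then
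\[
R_t=\Big[\tfrac{g(t)}{g(\tau)}\,\Id+\Big(1-\tfrac{g(t)}{g(\tau)}\Big)M\Big]_\#R_\tau .
\]
This curve follows the geodesic toward $Z$ and remains absolutely continuous \cite{Mc}. Therefore $a_t=\W_2(R_t,Z)$ satisfies
\begin{equation}\label{decay}
\dot a_t=-f(t)a_t,\qquad |R_t'|=f(t)a_t.
\end{equation}
For a constant demand, the resulting cost is $\W_2^2(R_0,D)\int_0^T(1+f^2)g^2\,dt=f(0)\W_2^2(R_0,D)$. This is optimal by Lemma \ref{plan} and \eqref{pair}, because $\int_0^Tg\,dt=f(0)$. We have thus recovered the theorem of \cite{EB}.

\section{No Preview / Any Dimension}

\subsection{Aiming at the Current Demand}

In two or more dimensions, a very small change of the demand can reverse the optimal assignment. A feedback that reacts to every change can then be kept from making progress.

\begin{proof}[Proof of Proposition \ref{bad}]
Let $\eps=T^{-1/2}\le1/2$, let $\chi(t)=\pm1$ be a square wave of mean zero, and set
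\[
y_t=\eps\mathbf e_1+\chi(t)\mathbf e_2,\qquad D_t=\tfrac12(\delta_{y_t}+\delta_{-y_t}).
\]
Let $R_0$ be uniform on the two balls of radius $\eps^2/4$ centered at $\pm\eps\mathbf e_1$. Move the right ball by $\dot x=f(y-x)$ and the left ball by $\dot x=f(-y-x)$. On the right ball,
\[
x_t=g(t)x_0+\int_0^t\frac{g(t)f(s)}{g(s)}\,y_s\,ds,
\]
which is a convex combination. Its first coordinate is at least $\eps-\eps^2/4$. If the period of $\chi$ is short enough, its second coordinate has magnitude at most $\eps^2/2$ on all of $[0,T]$. Hence $x_t\cdot y_t\ge\eps^2/4$, and the left ball is symmetric. Every particle is thus heading for its nearest demand atom, so this motion is the closed loop of \eqref{fb}. It is the only closed-loop solution, because speeds are bounded and the margin $\eps^2/4$ keeps the assignment fixed. Its tracking cost is at least $(1-\eps^2/2)^2T\ge T/2$.

For comparison, move the right ball along $\mathbf e_2+e^{-t}(x_0-\mathbf e_2)$ and assign it to the atom $\chi(t)y_t$, which lies at distance $\eps$ from $\mathbf e_2$. Treat the left ball symmetrically. Since $|x_0-\mathbf e_2|^2\le2$, we get $\cJ(D)\le\int_0^T(6e^{-2t}+2\eps^2)\,dt\le5$.
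\end{proof}

\subsection{Aiming at the Sampled Demand}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Write
\[
a_t=\W_2(R_t,Z_t),\qquad b_t=\W_2(Z_t,D_t),\qquad w_t=\W_2(R_t,D_t)\le a_t+b_t.
\]
Second moments are convex along geodesics. So those of $R_t$ and $Z_t$ are bounded by the sum of the second moments of $R_0$, $D_0$ and all the samples. This sum has finite mean, so the expectations below are finite.

\emph{Step 1: a potential.} Consider $2f(t)a_t^2$, which vanishes at $T$. By \eqref{decay}, its derivative between changes of $Z$ is $-2(1+f^2)a_t^2$. At a sampling time it jumps by $2f(w_t^2-a_{t-}^2)$. This quantity is predictable, so by the compensation formula for a unit-rate Poisson process, the expected sum of these jumps equals its expected time integral.

There is at most one other jump. Let $t_0$ be the supremum of the times $t$ for which $D$ is constant on $[0,t]$, and put $d=\W_2(R_0,D_0)$ and $q=e^{-t_0}$. With probability $q$ there is no sample before $t_0$. In that event $a$ jumps at $t_0$ from $g(t_0)d$ to $(1-g(t_0))d$, unless $t_0=T$, where the potential is zero anyway. The initial potential and this expected jump add up to
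\[
B=2d^2\big[f(0)+qf(t_0)(1-2g(t_0))\big].
\]
We obtain $0=B+\E\int_0^T 2fw^2-2(1+f+f^2)a^2\,dt$. Adding this to $\E J=\E\int_0^Tw^2+f^2a^2\,dt$ gives
\[
\E J=B+\E\int_0^T(1+2f)w^2-(2+2f+f^2)a^2\,dt.
\]
Substitute $w\le a+b$ and maximize over $a$. The integrand is then at most
\[
\frac{(1+2f)(2+2f+f^2)}{1+f^2}\,b^2\le\frac{15}2\,b^2,
\]
where the inequality reduces to $(1-f)(11-f+4f^2)\ge0$.

\emph{Step 2: the initial term.} Let $\phi=f(t_0)$. The addition formula for $\tanh$ and the bound $\tanh t_0\le\frac32(1-q)$ give
\[
f(0)-\phi\le(1-\phi^2)\tanh t_0\le3(1-\phi)(1-q).
\]
Since $g(t_0)\ge q$, we also have $\phi+q\phi(1-2g(t_0))\le\phi(1-q)(1+2q)\le3\phi(1-q)$. Hence $B\le6(1-q)d^2$.

\emph{Step 3: the sampling error.} The last sample before $t$ has density $e^{s-t}$ on $(0,t)$, and there is none with probability $e^{-t}$. Also $b_t=0$ for $t<t_0$. Therefore
\[
\E\int_0^Tb_t^2\,dt+(1-q)d^2
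=\int_0^Te^{-t}\Big[\W_2^2(R_0,D_t)+\int_0^te^s\,\W_2^2(D_s,D_t)\,ds\Big]dt.
\]
Bound the squared distances by $\E|X_0-Y_t|^2$ and $\E|Y_s-Y_t|^2$ for an optimal plan. By \eqref{sample} and Lemma \ref{plan}, the right side is at most $2\cJ(D)$. Altogether,
\[
\E J\le6(1-q)d^2+\tfrac{15}2\big(2\cJ(D)-(1-q)d^2\big)\le15\,\cJ(D).
\]
The mixture $\E R_t$ depends only on the demand up to time $t$, and it has ratio $15$ by Lemma \ref{compact}. If $D$ is constant, then $Z_t=D$ for every outcome, as required in (iv).
\end{proof}

\section{Preview / One Dimension}

On the line it is best to treat the demand as frozen beyond the preview window. For a signal $y$ and $t<T$, define the weighted averages
\begin{equation}\label{hats}
\hat y_t=\frac1{f(t)g(t)}\int_t^Tg(s)\,y_s\,ds,\qquad
\tilde y_t=\frac1{f(t)g(t)}\int_t^Tg(s)\,y_{\min(s,t+h)}\,ds.
\end{equation}
They agree for $t\ge T-h$. For $t<T-h$,
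\begin{equation}\label{forecast}
f(t)(\tilde y_t-\hat y_t)=k(t)\,(y_{t+h}-\hat y_{t+h}),\qquad
k(t)=\frac{\sinh(T-t-h)}{\cosh(T-t)}\le e^{-h}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
\emph{Upper bound.} Following \cite{EPB}, let $X_0$ and $Y_t$ be the quantile functions of $R_0$ and $D_t$, viewed as random variables on $(0,1)$. Every pair of them is optimally coupled. By \eqref{pair} and Lemma \ref{plan}, $\E\,\cC(X_0,Y)\le\cJ(D)$. Define $X$ by $\dot X=f(\tilde Y-X)$, which uses preview $h$. Then \eqref{square}, \eqref{forecast} and \eqref{innov} give
\[
I(X,Y)\le\cC(X_0,Y)+e^{-2h}\int_0^T|Y_t-\hat Y_t|^2dt\le(1+e^{-2h})\,\cC(X_0,Y).
\]
The ratio follows from \eqref{project}. Since $X_t$ is increasing and $\tilde Y_t$ is nondecreasing on $(0,1)$, this controller is \eqref{fb} aimed at the law of $\tilde Y_t$. For a constant demand that law is $D$, as required in (iv).

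\emph{Lower bound.} Let $y_t$ be a simple symmetric random walk that starts at $0$ and steps at the positive integers. Let $D_t$ be $R_0$ translated by $y_t$. There are finitely many outcomes, and translating the swarm rigidly shows that $\cJ(D)\le\cC(0,y)$.

For any controller, let $x_t$ be the mean of $R^D_t$ minus the mean of $R_0$. The mean is $1$-Lipschitz for $\W_2$, so $J(R^D;D)\ge I(x,y)$. For almost every $t$, both $x_t$ and $\dot x_t$ are determined by $y$ on $[0,\min(t+h,T)]$. Because $y$ is a martingale, the conditional mean of $\hat y_t$ given this information is $\tilde y_t$. Put $v(t)=\E|y_t-\hat y_t|^2$. From \eqref{square}, \eqref{forecast} and \eqref{innov},
\[
\E J(R^D;D)\ge\E\,\cC(0,y)+\int_0^{T-h}k(t)^2v(t+h)\,dt,\qquad
\E\,\cC(0,y)=f(0)v(0)+\int_0^Tv\,dt.
\]
Explicitly, $v(t)=\sum_j\sinh^2(T-j)/\sinh^2(T-t)$, summed over the integers $j\in(t,T]$. So $v\le2$, and on $[0,T-2]$ it is bounded below by a positive absolute constant. Moreover, $\int_0^{T-h}(e^{-2h}-k^2)\,dt$ stays bounded as $T\to\infty$. Thus $\E\,\cC(0,y)\to\infty$ and
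\[
\E J(R^D;D)\ge(1+e^{-2h})\,\E\,\cC(0,y)-O(1).
\]
No smaller ratio can therefore hold for all $T$.
\end{proof}

Translating along one axis gives the same lower bound in every dimension.

\section{Preview / Higher Dimensions}

\subsection{The Upper Bound}

We first suppose that the demand is drawn from a known finite list with known probabilities. Each agent periodically draws an optimal plan from the conditional distribution given the demand seen so far. This is posterior sampling \cite{Th}, and we turn it into a worst-case guarantee by duality, as in \cite{BDKP}. The averaging over the phase of the replanning times comes from \cite{LLWA,LGW}.

The sharp constant comes from the way consecutive plans are joined. We couple them through the demand point being served, which makes them conditionally independent copies of one another. The first-order cost of switching then cancels, and the second-order cost is a variance.

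Fix $0<\ell\le h/3$, and put $L=h-\ell\ge2\ell$ and $\rho=1+(\coth\ell)/L$.

\begin{lem}\label{bayes}
Let $D^1,\dots,D^m$ be demands, and let $\pi_1,\dots,\pi_m>0$ sum to one. There are trajectories $R^1,\dots,R^m$ that obey the preview rule and satisfy
\[
\sum_i\pi_iJ(R^i;D^i)\le\rho\sum_i\pi_i\cJ(D^i).
\]
\end{lem}

\begin{proof}
Let $P^i$ be the law of an optimal plan for $D^i$. As in Lemma \ref{plan}, encode that plan by $(i,X,U)$. All these laws then live on one standard Borel space, so conditional laws exist. Put
\[
\bar\cJ=\sum_i\pi_i\cJ(D^i),\qquad r(t)=\sum_i\pi_i\,\E_{P^i}|X_t-Y_t|^2,
\]
so that $\int_0^Tr\,dt\le\bar\cJ$.

\emph{Step 1: replanning times.} For $\theta\in(\ell,h)$, let $\tau_1<\dots<\tau_N$ be those of the points $\theta,\theta+L,\theta+2L,\dots$ that are less than $T$. The average of $\sum_kr(\tau_k)$ over $\theta$ is at most $\bar\cJ/L$. We can therefore fix $\theta$ so that
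\begin{equation}\label{phase}
\sum_{k=1}^Nr(\tau_k)\le\bar\cJ/L.
\end{equation}
By avoiding a null set of phases, we also arrange that $Y_{\tau_k}\sim D^i_{\tau_k}$ under $P^i$ for all $i$ and $k$. Set $\tau_0=0$ and $\tau_{N+1}=T$.

\emph{Step 2: drawing plans.} Let $\omega$ be a random index with law $\pi$. For $0\le k\le N$, let $A_k$ be the set of indices $i$ such that $D^i=D^\omega$ on $[0,\tau_{k+1}]$. For a set $A$ of indices, put $P^A=\sum_{i\in A}\pi_iP^i/\pi(A)$.

Given $\omega$, draw $(X^0,Y^0)$ from $P^{A_0}$. Given $\omega$ and all earlier draws, draw $(X^k,Y^k)$ from the conditional law
\[
P^{A_k}\big(\,\cdot\mid Y_{\tau_k}=Y^{k-1}_{\tau_k}\big).
\]
Under $P^i$, the variable $Y_{\tau_k}$ has the same law $D^\omega_{\tau_k}$ for every $i\in A_{k-1}$. This has two consequences.
\begin{enumerate}
\item[(a)] Given $\omega$, plan $k$ has law $P^{A_k}$, by induction on $k$. In particular, $Y^k_t\sim D^\omega_t$ given $\omega$ for almost every $t\le\tau_{k+1}$. The unconditional law of plan $k$ is $\sum_i\pi_iP^i$.
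\item[(b)] Given $A_{k-1}$ and the common value $y=Y^{k-1}_{\tau_k}=Y^k_{\tau_k}$, plans $k-1$ and $k$ are independent and identically distributed.
\end{enumerate}
To verify (b), note from (a) that plan $k-1$ is independent of $\omega$ given $A_{k-1}$. So, given $A_{k-1}$ and plan $k-1$, plan $k$ has law
\[
\sum_A\frac{\pi(A)}{\pi(A_{k-1})}\,P^A(\,\cdot\mid Y_{\tau_k}=y)=P^{A_{k-1}}(\,\cdot\mid Y_{\tau_k}=y).
\]
Here $A$ runs over the possible values of $A_k$ inside $A_{k-1}$. The equality holds because all these $P^A$ give $Y_{\tau_k}$ the same law. The right side is also the conditional law of plan $k-1$ given $(A_{k-1},y)$, which proves (b).

\emph{Step 3: joining plans.} Let $\Delta_k=\frac12(X^k_{\tau_k}-X^{k-1}_{\tau_k})$ for $1\le k\le N$, and let $\Delta_0=\Delta_{N+1}=0$. With the bump $\eta_\ell$ of Corollary \ref{scalar}, define
\[
\tilde X_t=X^k_t-\eta_\ell(t-\tau_k)\Delta_k+\eta_\ell(t-\tau_{k+1})\Delta_{k+1},\qquad
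\tilde Y_t=Y^k_t
\]
for $t$ between $\tau_k$ and $\tau_{k+1}$. The nonzero bumps do not overlap because $L\ge2\ell$. The path $\tilde X$ is continuous, and $\tilde X_0=X^0_0$ because $\tau_1>\ell$. Let $R^i_t$ be the law of $\tilde X_t$ given $\omega=i$.

The joint law of plans $0,\dots,k$ given $\omega$ depends only on $A_k$. The set $A_0$ is known at time $0$, since $\tau_1\le h$. For $k\ge1$, plan $k$ does not affect $\tilde X$ until time $\tau_k-\ell$. At that time $A_k$ is known, since $\tau_k-\ell+h\ge\tau_{k+1}$. Hence the $R^i$ obey the preview rule.

\emph{Step 4: the cost.} By (a), $(\tilde X,\tilde Y)$ is a plan for $D^i$ given $\omega=i$. Each $X^k$ minimizes $I(\cdot,Y^k)$, so we may apply \eqref{expand} on each interval. There is no boundary term at $T$ because $\dot X^N_T=0$. By (a), the unperturbed costs have total mean $\bar\cJ$. With \eqref{project}, this gives
\[
\sum_i\pi_iJ(R^i;D^i)\le\bar\cJ+\sum_{k=1}^N\E\Big[2\big(\dot X^{k-1}_{\tau_k}+\dot X^k_{\tau_k}\big)\cdot\Delta_k+2\coth\ell\;|\Delta_k|^2\Big].
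\]
The velocities are square integrable because $\dot X=f(\hat Y-X)$. The first term in the bracket changes sign when the two plans are exchanged, so it has mean zero by (b). Using (b) again,
\[
2\,\E|\Delta_k|^2=\E\,\big|X^k_{\tau_k}-\E[X^k_{\tau_k}\mid A_{k-1},Y^k_{\tau_k}]\big|^2\le\E|X^k_{\tau_k}-Y^k_{\tau_k}|^2=r(\tau_k).
\]
Now \eqref{phase} completes the proof.
\end{proof}

The last estimate is a form of the variance inequality for nonnegatively curved spaces \cite{St}. The triangle inequality alone would lose a factor of two.

\begin{proof}[Proof of \eqref{upper}]
First take finitely many demands $D^1,\dots,D^m$. Let $S\subset[0,\infty)^m$ be the set of vectors that dominate $(J(R^i;D^i))_i$ for some trajectories obeying the preview rule. Mixtures and limits preserve that rule, so $S$ is convex and closed by Lemma \ref{compact}. It is nonempty by Lemma \ref{bayes}.

Suppose that $c=(\rho\cJ(D^i))_i$ is not in $S$. Then some vector $\pi$ satisfies $\inf_{s\in S}\pi\cdot s>\pi\cdot c$. Its entries are nonnegative because $S$ is closed upward. Since $S\subset[0,\infty)^m$, a small increase makes them all positive and keeps the inequality strict. After normalization, this contradicts Lemma \ref{bayes}. So ratio $\rho$ is achievable on any finite set of demands.

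Now form the product, over all demands $D$, of the nonempty compact sets $\{R:J(R;D)\le\rho\cJ(D)\}$. It is compact by Tychonoff's theorem. Each instance of the preview rule is a closed condition on two coordinates, and we have just shown that any finitely many instances can be satisfied together. Some point of the product therefore satisfies all of them. That point is a controller with ratio $\rho$.
\end{proof}

\subsection{The Lower Bound}

We construct a demand that can be served equally well from two families of locations. Moving between the families is costly, and the better family is revealed only after the swarm has had to choose.

\begin{proof}[Proof of \eqref{lower}]
\emph{Step 1: the data.} Let $n=2$, take an integer $m\ge2$, and put $\beta=\pi/(2m)$. The wedge $\Lambda=\{|\arg x|\le\beta\}$ and its rotations through multiples of $2\beta$ form $2m$ closed wedges, which we call even and odd in alternation, starting with $\Lambda$ even. Folding along their sides gives a $1$-Lipschitz map $\Pi:\R^2\to\Lambda$.

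The points $p_\pm=(\cot\beta,\pm1)$ lie on the two sides of $\Lambda$. Their midpoint $p$ is at distance $\cos\beta$ from both sides. For $y\in\Lambda$, let $\mu_y$ be uniform on the $m$ rotations of $y$ through multiples of $4\beta$.

Put $T_1=h+\ell$ and $T=T_1+3+\ell$. Let $y_t$ alternate between $p_+$ and $p_-$ every $\eps$ time units on $[0,T_1]$, and let $y_t=p$ afterward. Set $D_t=\mu_{y_t}$, and let $D'_t$ be its mirror image in the line through $0$ and $p_+$. This reflection preserves $\mu_{p_+}$ and $\mu_{p_-}$ and exchanges the even and odd wedges. Thus $D=D'$ on $[0,T_1]$. Let $R_0$ be uniform on the balls of radius $\eps$ around the atoms of $\mu_{p_+}$, so that it too is mirror symmetric. Below, the constants in $O(\eps)$ depend only on $h$ and $\ell$.

\emph{Step 2: the optimum.} On $[0,T_1]$ we have $|y_t-p|=1$, and the primitive of $y_t-p$ is bounded by $\eps$. Expanding the square and integrating the cross term by parts gives, for every $H^1$ path $z$,
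\begin{equation}\label{average}
\int_0^{T_1}|z-y|^2+|\dot z|^2\,dt=T_1+O(\eps)+(1+O(\eps))\int_0^{T_1}|z-p|^2+|\dot z|^2\,dt.
\end{equation}
Move the ball around $p_+$ along $p+e^{-t}(x_0-p)$, assign it to $y_t$, and treat the other balls by rotation. By \eqref{average} and symmetry,
\begin{equation}\label{offline}
\cJ(D)=\cJ(D')\le T_1+1+O(\eps).
\end{equation}

\emph{Step 3: any controller.} A controller with preview $h$ has the same state $R_\ell$ under $D$ and $D'$. Either the odd wedges or the even wedges carry at least half of this measure. By symmetry, suppose that the odd wedges do, and let the demand be $D$.

Let $X$ lift the resulting trajectory. Then $J(R;D)$ is at least the mean of the particle cost
\[
\int_0^T\operatorname{dist}(X_t,\operatorname{supp}D_t)^2+|\dot X_t|^2\,dt.
\]
Since $\Pi$ maps the support of $D_t$ to $y_t$, the integrand is at least $|z_t-y_t|^2+|\dot z_t|^2$, where $z=\Pi(X)$. Put $u_t=|z_t-p|$ and $\kappa=\tanh(\ell/2)$. Then $u_0\ge1-\eps$, and by \eqref{average} the particle cost is at least
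\[
T_1-O(\eps)+(1-O(\eps))\int_0^Tu^2+\dot u^2\,dt.
\]
By Corollary \ref{scalar}, every particle pays at least $T_1+\kappa-O(\eps)$. A particle that is in an odd wedge at time $\ell$ falls into one of two cases.
\begin{itemize}
\item It touches a side of a wedge at some $t\in[\ell,T-\ell]$. Then $u_t\ge\cos\beta$. Corollary \ref{scalar}, applied on $[0,t]$ and on $[t,T]$, gives $\int_0^Tu^2+\dot u^2\ge\kappa(u_0^2+2u_t^2)$.
\item It stays in that odd wedge throughout $[\ell,T-\ell]$. Then it pays at least $T_1-O(\eps)$ on $[0,T_1]$ and at least $3\cos^2\beta$ on $[T_1,T_1+3]$.
\end{itemize}
In both cases it pays at least $T_1+3\kappa\cos^2\beta-O(\eps)$. Hence
\[
J(R;D)\ge T_1+2\kappa\cos^2\beta-O(\eps).
\]
Compare this with \eqref{offline}, let $\eps\to0$, and then let $m\to\infty$. We get $\rho_2(h)\ge(T_1+2\kappa)/(T_1+1)$, which is \eqref{lower}.

For $n>2$, place the demands in a coordinate plane, use $n$-dimensional balls for $R_0$, and precede $\Pi$ by the orthogonal projection onto that plane. The proof is otherwise unchanged.
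\end{proof}

Taking $\ell=\frac12\log h$ in \eqref{upper} and $\ell=\log h$ in \eqref{lower} gives, for $h>1$,
\[
\frac{h-3}{(h+1)(h+\log h+1)}\le\rho_n(h)-1\le\frac{h+1}{(h-1)(h-\frac12\log h)}.
\]
This proves \eqref{asym}.

\subsection{Retaining the Static Optimum}

It remains to prove part (iv) for the ratio \eqref{asym}.

\begin{lem}
Let $h\ge1$, and suppose that controllers with preview $h$ and ratio $\rho\ge1$ exist for all $T$ and all absolutely continuous $R_0$. Then there are controllers with preview $h$ and ratio $(1+O(e^{-h}))\rho$ that apply \eqref{fb} to every constant demand. The implied constant is absolute.
\end{lem}

\begin{proof}
Apply \eqref{fb} aimed at $D_0$ for as long as all of the demand seen so far is constant. For a nonconstant demand, define $t_0$ as in the proof of part (i). At time $t_1=\max(t_0-h,0)$, switch to a controller with ratio $\rho$ for the current state and the remaining horizon. This obeys the preview rule. If $t_1=0$ the ratio is $\rho$, so suppose that $t_0>h$. The total cost is then at most $\rho$ times that of any trajectory that agrees with ours on $[0,t_1]$.

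Let $R^*$ be optimal for $D$, and put $d=\W_2(R_0,D_0)$ and $d'=\W_2(R^*_{t_0},D_0)$. Corollary \ref{scalar}, applied to $\W_2(R^*_t,D_0)$, shows that $R^*$ pays at least $\tanh(h/2)(d^2+d'^2)$ on $[0,t_0]$.

Continue our trajectory from $t_1$ along a geodesic to $D_0$, and then along a geodesic to $R^*_{t_0}$. Give each leg duration $h/2$, and let the distance to $D_0$ follow the profile $\eta_{h/2}$. After $t_0$, follow $R^*$. The cost on $[0,t_0]$ is
\[
f(0)d^2+\big(\coth(h/2)-f(t_1)\big)g(t_1)^2d^2+\coth(h/2)\,d'^2.
\]
Since $f(t_1)\ge\tanh h$, this is at most $(1+O(e^{-h}))(d^2+d'^2)$. The comparison trajectory therefore costs at most $(1+O(e^{-h}))\cJ(D)$.
\end{proof}

The extra factor is absorbed by the error term in \eqref{asym}. Theorem \ref{main} is now fully proved.

\section{Discussion/Conclusion}

The static feedback of \cite{EB} extends to controllers with guarantees for every time-varying demand, uniformly in the dimension and the horizon. On the line, monotone ordering decides who serves whom, and the effect of the unseen future decays exponentially. In higher dimensions, different assignments can be equally good for a long time. The swarm may then have to pay for one reassignment per preview window, and this produces the term $1/h$.

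Three questions remain. For $n\ge2$ we show only that the best causal ratio lies between $2$ and $15$. The controllers in parts (i) and (ii) are explicit, but the one behind \eqref{upper} comes from duality and compactness, and we give no algorithm for computing it. Finally, the deterministic controllers in (i) and (iii) are mixtures, whose velocity fields are only known to be square integrable. Their realization by finitely many indivisible agents is not treated here.

\appendix
\section{The LQ Tracking Problem}

We collect the standard LQ facts used above, with $\alpha=1$ and with $\hat y$ as in \eqref{hats}.

\begin{prop}\label{lq}
Let $y\in L^2(0,T;\R^n)$. Every $H^1$ path $x$ starting at $x_0$ satisfies
\begin{equation}\label{square}
I(x,y)=\cC(x_0,y)+\int_0^T|\dot x+f(x-\hat y)|^2dt,
\end{equation}
where
\begin{align}
\cC(x_0,y)&=f(0)|x_0-\hat y_0|^2+\int_0^T|y_t-\hat y_t|^2dt\label{innov}\\
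&=\int_0^Tg(t)\Big[|x_0-y_t|^2+\int_0^t\sinh(s)\,|y_s-y_t|^2ds\Big]dt.\label{pair}
\end{align}
The unique minimizer solves $\dot x=f(\hat y-x)$, and it satisfies $\ddot x=x-y$ and $\dot x_T=0$. For this minimizer and any $\xi\in H^1(a,b)$ with $[a,b]\subset[0,T]$,
\begin{equation}\label{expand}
\int_a^b|x+\xi-y|^2+|\dot x+\dot\xi|^2
=\int_a^b\big(|x-y|^2+|\dot x|^2\big)+2\big[\dot x\cdot\xi\big]_a^b+\int_a^b\big(|\xi|^2+|\dot\xi|^2\big).
\end{equation}
\end{prop}

\begin{proof}
From $(fg)'=-g$ we get $f\,\frac{d}{dt}\hat y=\hat y-y$. Consequently,
\[
|x-y|^2+|\dot x|^2+\frac d{dt}\big(f|x-\hat y|^2\big)=|y-\hat y|^2+|\dot x+f(x-\hat y)|^2.
\]
By Jensen's inequality, $f(t)|\hat y_t|^2\le\int_t^T|y|^2\to0$ as $t\to T$. Integration gives \eqref{square} and \eqref{innov} and identifies the minimizer. Differentiating its equation gives $\ddot x=x-y$, and integration by parts gives \eqref{expand}.

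For \eqref{pair}, translate so that $x_0=0$. The minimizer is $x_t=\int_0^TG(t,s)y_s\,ds$, with the symmetric Green's function $G(t,s)=g(\max(t,s))\sinh(\min(t,s))$. This function satisfies $\int_0^TG(t,s)\,ds=1-g(t)$. Testing $\ddot x=x-y$ against $x$ gives $\int|x|^2+|\dot x|^2=\int x\cdot y$. Hence
\[
\cC(0,y)=\int|y|^2-\iint G(t,s)\,y_s\cdot y_t=\int g|y|^2+\frac12\iint G(t,s)\,|y_s-y_t|^2.\qedhere
\]
\end{proof}

\begin{cor}
For every $x_0$ and every $y\in L^2(0,T;\R^n)$,
\begin{equation}\label{sample}
\int_0^Te^{-t}\Big[|x_0-y_t|^2+\int_0^te^s|y_s-y_t|^2ds\Big]dt\le2\,\cC(x_0,y).
\end{equation}
\end{cor}

\begin{proof}
Write $e^s=2\sinh s+e^{-s}$. Expanding the square around $x_0$ gives
\[
\iint_{s<t}e^{-s-t}|y_s-y_t|^2=(1-e^{-T})\int e^{-t}|y_t-x_0|^2-\Big|\int e^{-t}(y_t-x_0)\Big|^2\le\int e^{-t}|y_t-x_0|^2.
\]
Now use $e^{-t}\le g(t)$ and \eqref{pair}.
\end{proof}

\begin{cor}\label{scalar}
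Every $u\in H^1(0,\ell)$ satisfies
\[
\int_0^\ell u^2+\dot u^2\,dt\ge\tanh(\ell/2)\,(u_0^2+u_\ell^2).
\]
The bump $\eta_\ell(t)=\sinh(\max(\ell-|t|,0))/\sinh\ell$ equals $1$ at $0$, vanishes for $|t|\ge\ell$, and has $\int_0^\ell\eta_\ell^2+\dot\eta_\ell^2\,dt=\coth\ell$.
\end{cor}

\begin{proof}
Apply \eqref{square} and \eqref{innov} with $y=0$ to each half of the interval, reversing time on the second half. The last identity follows from $\ddot\eta_\ell=\eta_\ell$ on $(0,\ell)$ by integration by parts.
\end{proof}

\end{document}
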